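\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eqdef}{\coloneqq}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Initialize:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\title{L-Katyusha with Arbitrary Sampling: A Proof by One Majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

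\begin{abstract}
We give a short proof of the theorem of Qian, Qu and Richt\'arik on the accelerated convergence of \emph{loopless Katyusha with arbitrary sampling}. The proof observes that each step minimizes a \emph{random majorant} in which the gradient noise occurs only inside a square. Comparing the values of this function at two points gives the Lyapunov inequality with its original coefficients. A single choice of the Lyapunov weight then replaces the four cases in the analysis of the rate. The proximal term, the strong convexity of either part of the objective, nonconvex summands and all update probabilities are covered. We also show that a discrepancy between the printed algorithm and the original proof has to be resolved in favor of the proof.
\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this note is the regularized finite-sum problem
\begin{equation}\label{primal}
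\min_{x\in\R^d} P(x)\eqdef f(x)+\psi(x),\qquad f\eqdef\frac1n\sum_{i=1}^n f_i,
\end{equation}
with differentiable summands $f_i:\R^d\to\R$ and a proper, closed and convex regularizer $\psi:\R^d\to\R\cup\{+\infty\}$. The objective will be strongly convex, and $x^*$ denotes its minimizer.

{\bf Variance reduction.} SVRG~\cite{SVRG} corrects a stochastic gradient by a full gradient stored at a reference point. Allen-Zhu's Katyusha~\cite{Katyusha} accelerates it by pulling the query point toward the reference point, which produces a negative term that cancels the variance. This cancellation is also used in Varag~\cite{Varag}, and it is used in our proof.

{\bf Loopless methods.} The reference point can be refreshed at random times, so that no outer loop is needed~\cite{Hofmann,KHR}. Kovalev, Horv\'ath and Richt\'arik~\cite{KHR} obtained L-Katyusha in this way and analyzed it for $\psi\equiv0$ and one uniformly sampled index. Other accelerated loopless methods are studied in \cite{KMestimate,HKR,ANITA,LGH}.

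{\bf Arbitrary sampling.} An analysis with arbitrary sampling, in the sense of~\cite{NSYNC}, treats all minibatch and importance sampling rules at once. Qian, Qu and Richt\'arik~\cite{QQR} gave such an analysis of L-Katyusha for problem~\eqref{primal}. Their Theorem~3.2, in which the sampling enters through one constant $\cL_2$, gives the iteration complexity
\begin{equation}\label{eq:rate}
\cO\left(\left(\frac1p+\sqrt{\frac{L_f}{\mu}}+\sqrt{\frac{\cL_2}{\mu p}}\right)\log\frac1\epsilon\right).
\end{equation}
We regard this accelerated result as the main theorem of~\cite{QQR}. The other theorems of that paper concern the nonaccelerated method L-SVRG and are not treated here. Throughout, we refer to the arXiv version of June 2019.

\section{Contributions}

We prove both parts of \cite[Theorem~3.2]{QQR}, the one-step Lyapunov inequality and the bound~\eqref{eq:rate}, with the original assumptions, parameters and Lyapunov function. The reference point is updated as in the original proof (see Remark~\ref{rem:w}). No result from the literature is used. We first fix the notation for sampling and then compare the argument with earlier ones.

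\subsection{Sampling}

Let $S$ be a random subset of $[n]\eqdef\{1,\dots,n\}$, or a multiset of $\tau$ indices drawn independently with probabilities $\tilde p_i$. Given weights $\theta_S^i$, put
\[
\Delta_S(x,y)\eqdef\frac1n\sum_{i\in S}\theta_S^i\big(\nabla f_i(x)-\nabla f_i(y)\big),
\]
where the sum counts multiplicities. In~\cite{QQR} this vector is written $\frac1n({\bf G}(x)-{\bf G}(y))\theta_S{\bf I}_Se$.

\begin{assumption}\label{as:unbiased}
For each $i\in[n]$, the product of $\theta_S^i$ and the multiplicity of $i$ in $S$ has mean one.
\end{assumption}

The usual weights are $1/\mathbb{P}[i\in S]$ for subsets and $1/(\tau\tilde p_i)$ for multisets. We only need the consequence $\E[\Delta_S(x,y)]=\nabla f(x)-\nabla f(y)$.

\subsection{The argument and earlier proofs}

{\bf One step.} The proof in~\cite{QQR} extends the five-lemma analysis of~\cite{KHR}. It splits $\langle\nabla f(x^k),x^*-x^k\rangle$ into four inner products. One is bounded by a lemma on the $z$-step, which uses a subgradient of $\psi$ and two three-point identities. Another is bounded by a lemma on the $y$-step, imported from~\cite{KHR}. The pieces are then recombined with the variance bound, and $\psi$ is restored at the end.

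We replace these steps by one strongly convex function $Q$ whose minimizer is $z^{k+1}$. For every outcome of the sampling,
\[
P(y^{k+1})\;\le\;Q(z^{k+1})\;\le\;Q(x^*)-\theta_1\cZ^{k+1},
\]
where $\cZ^{k+1}$ is the distance term of the Lyapunov function. The noise occurs in $Q$ only inside a square. At the random point $z^{k+1}$ we drop that square, and at the fixed point $x^*$ we compute its mean. No inner product is left to estimate.

{\bf Complexity rate.} In~\cite{QQR}, three contraction factors are estimated in each of four parameter regimes, and the weight $q$ is chosen regime by regime. We use one formula for $q$ and estimate each factor once.

{\bf Closest work.} Hanzely, Kovalev and Richt\'arik~\cite{HKR} already simplified the derivation of~\eqref{eq:rate} by avoiding the four regimes, and our constant $M=\max\{L_f,\cL_2/p\}$ appears in their rate. Their theorem, however, is about a different method, with the proximal step in $y$ and other parameters, and it leaves out the strong convexity of $\psi$. ANITA~\cite{ANITA} is also a different method, analyzed for $\psi\equiv0$ and a single sampled index.

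The ingredients of $Q$ are known. Applying Jensen's inequality to the partial linearization of $P$, together with quadratic growth at a proximal point, is Tseng's approach to acceleration~\cite{Tseng}. It was used with stochastic gradients in~\cite{GL} and with Katyusha momentum in~\cite{Varag}, whose inner-loop estimate is the nearest relative of ours. Those stochastic analyses bound the noise by Young's inequality, which our square builds into the function being minimized. Surrogate and proximal point views of acceleration appear in~\cite{KMgeneric,AhnSra}. What we add is the particular majorant~\eqref{eq:Q} and a uniform treatment of the original parameters.

\section{Strongly Convex Case}

The hypotheses are Assumptions~3.1 and~3.3 of~\cite{QQR}. Neither asks the individual $f_i$ to be convex.

\begin{assumption}\label{as:convex}
The three functions $\frac{L_f}{2}\|\cdot\|^2-f$, $f-\frac{\mu_f}{2}\|\cdot\|^2$ and $\psi-\frac{\mu_\psi}{2}\|\cdot\|^2$ are convex, where $L_f>0$, $\mu_f,\mu_\psi\ge0$ and $\mu\eqdef\mu_f+\mu_\psi>0$.
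\end{assumption}

\begin{assumption}[Expected smoothness]\label{as:L2}
For some $\cL_2>0$ and all $x,y\in\R^d$,
\[
\E\left[\|\Delta_S(x,y)-\nabla f(x)+\nabla f(y)\|^2\right]\le2\cL_2\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).
\]
\end{assumption}

Algorithm~\ref{alg} states the method, with $\prox_t(v)\eqdef\arg\min_u\{\psi(u)+\frac1{2t}\|u-v\|^2\}$. All samples and coin flips are independent, and $\E_k$ denotes expectation given everything that precedes iteration $k$.

\begin{algorithm}[h]
\caption{Loopless Katyusha (L-Katyusha)}\label{alg}
\begin{algorithmic}[1]
\Require $\mu_f$, $\mu_\psi$, $L_f$, $\cL_2$, probability $p\in(0,1]$, distribution of $S$
\Ensure $y^0=z^0=w^0\in\R^d$, $L=\max\{\cL_2,L_f\}$, $\sigma_1=\mu_f/L$, $\sigma=\mu/L$,
\[
\theta_2=\frac{\cL_2}{2L},\qquad
\theta_1=\begin{cases}\theta_2\min\{\sqrt{\mu/(\cL_2p)},\,1\}&\text{if }L_f\le\cL_2/p,\\ \min\{\sqrt{\mu/L_f},\,p/2\}&\text{otherwise,}\end{cases}
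\qquad\eta=\frac1{3\theta_1}
\]
\For{$k=0,1,2,\dots$}
\State $x^k=\theta_1z^k+\theta_2w^k+(1-\theta_1-\theta_2)y^k$
\State Draw $S_k\sim S$ and set $g^k=\Delta_{S_k}(x^k,w^k)+\nabla f(w^k)$
\State $z^{k+1}=\prox_{\frac{\eta}{(1+\eta\sigma_1)L}}\Big(\frac{1}{1+\eta\sigma_1}\big(\eta\sigma_1x^k+z^k-\frac\eta Lg^k\big)\Big)$
\State $y^{k+1}=x^k+\theta_1(z^{k+1}-z^k)$
\State $w^{k+1}=y^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

For $q\in(0,1)$, the Lyapunov function of~\cite{QQR} is $\Psi^k\eqdef\cZ^k+\cY^k+\cW^k$, with
\[
\cZ^k=\frac{L(1+\eta\sigma)}{2\eta}\|z^k-x^*\|^2,\quad
\cY^k=\frac{P(y^k)-P(x^*)}{\theta_1},\quad
\cW^k=\frac{\theta_2\big(P(w^k)-P(x^*)\big)}{pq\theta_1}.
\]

\begin{theorem}[{\cite[Theorem~3.2]{QQR}}]\label{th:main}
Let Assumptions~\ref{as:unbiased}, \ref{as:convex} and~\ref{as:L2} hold. For every $q\in(0,1)$ and $k\ge0$,
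\begin{equation}\label{eq:step}
\E_k[\Psi^{k+1}]\le\frac{\cZ^k}{1+\eta\sigma}+\left(1-\Big(\theta_1+\theta_2-\frac{\theta_2}{q}\Big)\right)\cY^k+\big(1-p(1-q)\big)\cW^k.
\end{equation}
Furthermore, there is $q\in[\frac23,1)$ such that, for all $\epsilon\in(0,1)$, we have $\E[\Psi^k]\le\epsilon\Psi^0$ whenever
\begin{equation}\label{eq:k}
k\ge7\max\left\{\frac1p,\ \sqrt{\frac{L_f}{\mu}},\ \sqrt{\frac{\cL_2}{\mu p}}\right\}\log\frac1\epsilon.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}.

\begin{remark}\label{rem:w}
Algorithm~2 and Remark~1 of~\cite{QQR} have $x^k$ in place of $y^k$ in the update of the reference point. The proof given there (Lemma~C.4) uses $y^k$, as does the method of~\cite{KHR} that it generalizes. This reading is forced: Appendix~\ref{sec:example} gives an instance on which, with $x^k$, inequality~\eqref{eq:step} fails for every $q\in(0,1)$. We make no claim about the rate of the variant with $x^k$.
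\end{remark}

\begin{thebibliography}{99}

\bibitem{AhnSra} K. Ahn and S. Sra. Understanding Nesterov's acceleration via proximal point method. In \emph{Symposium on Simplicity in Algorithms}, 2022.

\bibitem{Katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{Journal of Machine Learning Research}, 18:1--51, 2018.

\bibitem{GL} S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework. \emph{SIAM Journal on Optimization}, 22(4):1469--1492, 2012.

\bibitem{HKR} F. Hanzely, D. Kovalev, and P. Richt\'arik. Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems. arXiv:2002.04670, 2020.

\bibitem{Hofmann} T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{Advances in Neural Information Processing Systems}, 2015.

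\bibitem{SVRG} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{KHR} D. Kovalev, S. Horv\'ath, and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{Algorithmic Learning Theory}, 2020. arXiv:1901.08689.

\bibitem{KMestimate} A. Kulunchakov and J. Mairal. Estimate sequences for variance-reduced stochastic composite optimization. arXiv:1905.02374, 2019.

\bibitem{KMgeneric} A. Kulunchakov and J. Mairal. A generic acceleration framework for stochastic composite optimization. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1906.01164.

\bibitem{Varag} G. Lan, Z. Li, and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.12412.

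\bibitem{ANITA} Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.

\bibitem{LGH} H. Liu, T. Guo, and C. Han. Relating checkpoint update probabilities to momentum parameters in single-loop variance reduction methods. arXiv:2601.02899, 2026.

\bibitem{QQR} X. Qian, Z. Qu, and P. Richt\'arik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, June 2019. Journal version: \emph{Journal of Machine Learning Research}, 22(112), 2021.

\bibitem{NSYNC} P. Richt\'arik and M. Tak\'a\v{c}. On optimal probabilities in stochastic coordinate descent methods. \emph{Optimization Letters}, 10(6):1233--1243, 2016.

\bibitem{Tseng} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Strongly Convex Case: Proof of Theorem~\ref{th:main}}\label{sec:proof}

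\subsection{Lemma}

Fix $k$ and write $x,y,z,w,g$ for $x^k,y^k,z^k,w^k,g^k$. We may assume that $P(y)$ and $P(w)$ are finite, since otherwise the right side of~\eqref{eq:step} is infinite. Let $\theta_3\eqdef1-\theta_1-\theta_2$, which is nonnegative because $\theta_1,\theta_2\le\frac12$. In terms of
\[
\ell(u)\eqdef f(x)+\langle\nabla f(x),u-x\rangle+\psi(u),\qquad \xi\eqdef g-\nabla f(x),
\]
the assumptions, with Assumption~\ref{as:L2} applied to the pair $(w,x)$, give
\begin{gather}
\ell(u)+\frac{\mu_f}{2}\|u-x\|^2\le P(u)\le\ell(u)+\frac L2\|u-x\|^2,\label{eq:model}\\
\E_k[\xi]=0,\qquad \frac1{4L}\E_k[\|\xi\|^2]\le\theta_2\big(P(w)-\ell(w)\big).\label{eq:noise}
\end{gather}
The majorant is
\begin{equation}\label{eq:Q}
\begin{split}
Q(u)\eqdef{}&\theta_1\Big(\ell(u)+\frac{\mu_f}{2}\|u-x\|^2\Big)+\theta_2\ell(w)+\theta_3\ell(y)\\
&+\frac L2\|\theta_1(u-z)\|^2+L\Big\|\theta_1(u-z)+\frac{\xi}{2L}\Big\|^2.
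\end{split}
\end{equation}

\begin{lemma}\label{lm:Q}
The function $Q$ satisfies
\begin{enumerate}
\item[(i)] $P(y^{k+1})\le Q(z^{k+1})$,
\item[(ii)] $Q(z^{k+1})+\theta_1\cZ^{k+1}\le Q(x^*)$,
\item[(iii)] $\E_k[Q(x^*)]\le\theta_1P(x^*)+\theta_2P(w)+\theta_3P(y)+\theta_1\cZ^k/(1+\eta\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $y^{k+1}=x+\theta_1(z^{k+1}-z)=\theta_1z^{k+1}+\theta_2w+\theta_3y$. By the upper bound in~\eqref{eq:model} and the convexity of $\ell$,
\[
P(y^{k+1})\le\theta_1\ell(z^{k+1})+\theta_2\ell(w)+\theta_3\ell(y)+\frac L2\|\theta_1(z^{k+1}-z)\|^2.
\]
The two remaining terms of $Q(z^{k+1})$ are nonnegative.

(ii) Since $3\theta_1=1/\eta$, expanding the last square in~\eqref{eq:Q} gives
\[
\frac{Q(u)}{\theta_1}=\psi(u)+\langle g,u\rangle+\frac{L\sigma_1}{2}\|u-x\|^2+\frac{L}{2\eta}\|u-z\|^2+\text{const}.
\]
Up to a constant, this is the function minimized by the proximal step that defines $z^{k+1}$. It is strongly convex with modulus $m=\mu+L/\eta=L(1+\eta\sigma)/\eta$. Its value at $x^*$ therefore exceeds its minimum by at least\footnote{If $h$ is $m$-strongly convex with minimizer $v$, then $h(v)\le h(v+t(u-v))\le(1-t)h(v)+th(u)-\frac m2t(1-t)\|u-v\|^2$. Subtract $h(v)$, divide by $t$ and let $t\downarrow0$.} $\frac m2\|z^{k+1}-x^*\|^2=\cZ^{k+1}$.

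(iii) At $u=x^*$, the first line of~\eqref{eq:Q} is at most $\theta_1P(x^*)+\theta_2\ell(w)+\theta_3P(y)$, by the lower bound in~\eqref{eq:model}. By~\eqref{eq:noise}, the second line has conditional mean
\[
\frac{3L\theta_1^2}{2}\|x^*-z\|^2+\frac{\E_k[\|\xi\|^2]}{4L}\le\frac{\theta_1\cZ^k}{1+\eta\sigma}+\theta_2\big(P(w)-\ell(w)\big).
\]
Adding the two bounds cancels $\ell(w)$ and gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

{\bf One step.} Chain the three parts of Lemma~\ref{lm:Q}, subtract $P(x^*)$ and divide by $\theta_1$:
\[
\E_k[\cZ^{k+1}+\cY^{k+1}]\le\frac{\cZ^k}{1+\eta\sigma}+\theta_3\cY^k+pq\,\cW^k.
\]
The coin flip gives $\E_k[\cW^{k+1}]=(1-p)\cW^k+\frac{\theta_2}{q}\cY^k$. The sum of these two relations is~\eqref{eq:step}.

\medskip\noindent
{\bf Complexity rate.} Put
\[
M\eqdef\max\{L_f,\cL_2/p\}\ge L,\qquad\rho\eqdef\frac{L\theta_1}{M}\le\theta_1,\qquad q\eqdef\frac{p}{p+\rho}.
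\]
The first line in the definition of $\theta_1$, where $M=\cL_2/p$, reads $2\rho=\min\{\sqrt{\mu/M},\,p\}$. The second, where $M=L=L_f$, reads $2\rho=\min\{2\sqrt{\mu/M},\,p\}$. Hence
\begin{equation}\label{eq:rho}
\min\{\sqrt{\mu/M},\,p\}\le2\rho\le p,\qquad M\rho^2\le\mu.
\end{equation}
It follows that $q\in[\frac23,1)$ and that
\begin{align*}
\eta\sigma&=\frac{\mu}{3M\rho}\ge\frac\rho3,\\
\theta_1+\theta_2-\frac{\theta_2}{q}&=\theta_1-\frac{\theta_2\rho}{p}=\theta_1\Big(1-\frac{\cL_2}{2pM}\Big)\ge\frac\rho2,\\
p(1-q)&=q\rho\ge\frac{2\rho}{3}.
\end{align*}
As $\rho\le\frac12$, each of the three factors in~\eqref{eq:step} is at most $1-\frac{\rho}{3+\rho}\le1-\frac{2\rho}{7}$. Taking total expectations and iterating gives $\E[\Psi^k]\le e^{-2\rho k/7}\Psi^0$. By the first inequality in~\eqref{eq:rho}, this is at most $\epsilon\Psi^0$ when~\eqref{eq:k} holds. \qed

\section{The Reference Point: Example for Remark~\ref{rem:w}}\label{sec:example}

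This section is not needed for Theorem~\ref{th:main}. Let $d=1$, $n=3$, $\psi\equiv0$, $p=1$ and $a=91/2$. Sample a single index $i$ with probability $\tilde p_i$ and weight $1/\tilde p_i$, where
\[
\tilde p=\Big(1-\frac1a,\ \frac1{a(a+1)},\ \frac1{a+1}\Big),\qquad c=(1,\ 1+a,\ 0),\qquad f_i(x)=\frac32\,\tilde p_ic_ix^2.
\]
The sampled $c_i$ has mean $1$ and variance $1$. Thus $f(x)=x^2/2$ and $\Delta_{\{i\}}(x,y)=c_i(x-y)$, and the assumptions hold with $L_f=\mu_f=\cL_2=1$ and $\mu_\psi=0$. Consequently $\theta_1=\theta_2=\frac12$ and $\eta=\frac23$. If the reference point is reset to $x^k$, the iteration becomes
\[
z^{k+1}=\frac{3z^k-(c_i-1)(z^k-w^k)}{5},\qquad y^{k+1}=\frac{z^{k+1}+w^k}{2},\qquad w^{k+1}=\frac{z^k+w^k}{2}.
\]
Start from $5$. With positive probability the first three indices are $1,2,1$, and then $(z^k,y^k,w^k)$ runs through
\[
(5,5,5)\to(3,4,5)\to(20,\,12.5,\,4)\to(12,8,12)\to(7.2,\,9.6,\,12).
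\]
The last step does not depend on the index, because $z^3=w^3$. Here $\cZ^k=\frac54(z^k)^2$, $\cY^k=(y^k)^2$ and $\cW^k=(w^k)^2/(2q)$, and the three factors in~\eqref{eq:step} are $\frac35$, $\frac1{2q}$ and $q$. At $k=3$, inequality~\eqref{eq:step} would therefore say
\[
156.96+\frac{72}{q}\le180+\frac{32}{q},
\]
that is, $40/q\le23.04$. This is false for every $q\in(0,1)$.

\end{document}
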